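\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tsr}[1]{\bm{\mathcal{#1}}}
\newcommand{\vcr}[1]{\mathbf{#1}}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\nrm}[1]{\|#1\|_2}
\newcommand{\x}{\vcr{x}}
\newcommand{\y}{\vcr{y}}
\newcommand{\h}{\vcr{h}}
\newcommand{\A}{\mat{A}}
\newcommand{\J}{\mat{J}}
\DeclareMathOperator{\tr}{tr}

\title{Complex Tensors of Nearly Minimal Size\\ Have Unbounded Condition Number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The condition number of a tensor is the ratio of the largest to the smallest norm obtained by contracting it with unit vectors along all modes but the first.
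For a complex tensor of size $m\times s_1\times\cdots\times s_d$, it can be finite only if $m$ exceeds $D=\sum_i(s_i-1)$.
We show that it cannot stay bounded near this threshold: if $d\geq 2$ and all $s_i\geq 2$, every such tensor with $m>D$ has condition number at least $c\sqrt{\log(m/(m-D))}$, where $c>0$ is an absolute constant.
The same bound holds for complex homogeneous polynomial maps of any degree greater than one.
Together with a standard random construction, this determines, for each fixed order, which families of sizes admit uniformly well-conditioned complex tensors.
For $m\times s\times s$ tensors with $s\to\infty$, the criterion is $\liminf m/s>2$.
We leave open the exact rate of divergence and the corresponding question for real tensors of fixed order.
\end{abstract}

\section{Introduction}
Contracting a tensor with a vector along every mode but one is the basic operation in algorithms for CP decomposition~\cite{kolda}.
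It yields a column of the \textit{matricized tensor times Khatri-Rao product} (MTTKRP).
Ma and Solomonik~\cite{ma} proposed \textit{pairwise perturbation} to approximate these contractions cheaply, and bounded its relative error in terms of a \textit{tensor condition number}.
They observed that a real $s\times s\times s$ tensor can have a finite condition number only for $s\in\{1,2,4,8\}$.
The obstruction disappears once the output mode is long enough, since a generic $(2s-1)\times s\times s$ tensor has finite condition number over both $\R$ and $\C$.
An error bound, however, needs a condition number that is moderate and not merely finite.
We determine, over the complex numbers, how long the output mode must be for the condition number to remain bounded as the tensor grows.

Earlier work has concentrated on the two extreme values of the condition number.
Real tensors with finite condition number are the nonsingular multilinear maps, studied by topological methods since Hopf~\cite{hopf,shapiro}.
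In the complex case, the least admissible output dimension gives the \textit{boundary format}, in which the hyperdeterminant detects singularity~\cite{gkz}.
Tensors with unit condition number are the subject of the Hurwitz problem~\cite{shapiro,hrubes} and of the theory of orthogonal and unitary tensors~\cite{lnsu}.
Rudin~\cite{rudin} classified their analogues among complex homogeneous polynomial maps.
Between these extremes, the literature on low-rank recovery shows that generic measurements are injective once their number reaches a dimension count~\cite{enp}, and that random measurements are stable once it is a constant factor larger~\cite{candes}.
These results do not rule out well-conditioned tensors of minimal size.
For the format $(2s-1)\times s\times s$, we know of no earlier lower bound that holds for all complex tensors and grows with $s$.

In Section~\ref{sec:lower}, we prove such a bound.
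Let $d\geq2$, $s_1,\ldots,s_d\geq 2$, and $D=\sum_i(s_i-1)$.
We show that every nonzero complex tensor $\tsr{T}$ of size $m\times s_1\times\cdots\times s_d$ with $m>D$ satisfies
\[
\kappa(\tsr{T})\geq c\sqrt{\log\frac{m}{m-D}},
\]
where $c>0$ depends neither on the dimensions nor on the order (Theorem~\ref{thm:main}).
In particular, every complex $(2s-1)\times s\times s$ tensor has condition number $\Omega(\sqrt{\log s})$, and $o(s)$ additional output coordinates cannot make it bounded.
The theorem also covers polynomial systems.
Any $s$ complex forms of a common degree $k\geq2$ in $s$ variables are within relative spectral distance $O(1/\sqrt{\log s})$ of a system with a nontrivial common zero.
Linear systems have no such property, as the identity matrix shows.

The proof analyzes a perturbation procedure, given in Section~\ref{sec:alg}, that repeatedly moves the input vectors along near-null directions of the Jacobian.
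Taking small orthogonal steps in spectrally chosen directions is an idea of Subag~\cite{subag}, which Montanari and Subag~\cite{ms} applied to random polynomial systems.
There, randomness controls the spectrum at each step.
Our tensor is arbitrary and our system is overdetermined, so a different source of small singular values is needed.
We obtain them from a regularized log-determinant, a device familiar from the theory of the Brown measure~\cite{hs}, combined with the convexity argument behind Lelong's monotonicity formula~\cite{demailly}.

In Section~\ref{sec:upper}, we pair the lower bound with a standard covering argument.
For each fixed order, a family of sizes admits complex tensors with uniformly bounded condition number exactly when $(m-D)/m$ is bounded below by a positive constant (Corollary~\ref{cor:threshold}).
Our upper and lower bounds identify this threshold, but they are far apart as estimates of the rate of divergence.
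Section~\ref{sec:conclusion} discusses this gap and the real case.

\section{Background}
This section fixes notation, defines the condition number, and collects the standard facts that we use.

\subsection{Notation and Definitions}
We write vectors, matrices, and tensors as $\x$, $\A$, and $\tsr{T}$.
Inner products are Hermitian and linear in the first argument, and $\nrm{\cdot}$ is the Euclidean or operator norm.
The symbols $c,c_1,c_2,C,C_1,\ldots$ denote positive absolute constants.

We consider polynomial maps
\[
f:\C^{s_1}\times\cdots\times\C^{s_d}\to\C^m
\]
that are not identically zero and are homogeneous of degree $k_i\geq1$ in the $i$th argument.
A tensor $\tsr{T}\in\C^{m\times s_1\times\cdots\times s_d}$, of order $N=d+1$, defines such a map with all $k_i=1$ by contraction along its last $d$ modes.
A system of $m$ forms is the case $d=1$.
Throughout, we assume that
\begin{equation}\label{eq:assume}
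s_1,\ldots,s_d\geq2\qquad\text{and}\qquad k=k_1+\cdots+k_d\geq2.
\end{equation}
We write $D=\sum_i(s_i-1)$ and call $q=m-D$ the \textit{excess}.
A \textit{point} is a tuple $\x=(\x^{(1)},\ldots,\x^{(d)})$ of unit vectors.

\subsection{Tensor Norm and Condition Number}
Following~\cite{ma}, but with complex vectors, we define the spectral norm and the condition number by
\[
\nrm{f}=\max_{\x}\nrm{f(\x)},\qquad \kappa(f)=\frac{\max_{\x}\nrm{f(\x)}}{\min_{\x}\nrm{f(\x)}},
\]
where $\x$ ranges over all points.
The components of $f$ cut out hyperplane sections of a projective variety of dimension $D$.
Hence $\kappa(f)=\infty$ if $q\leq0$, and we assume $q\geq1$ from now on.

The number $1/\kappa(f)$ is the relative spectral distance from $f$ to the set of maps that vanish at some point.
Indeed, a perturbation that creates a zero at $\x$ has norm at least $\nrm{f(\x)}$, and the perturbation $\y\mapsto -f(\x)\prod_i\langle\y^{(i)},\x^{(i)}\rangle^{k_i}$ attains this value.

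\subsection{Singular Values and Subharmonic Functions}
An $m\times D$ matrix $\A$ has $D$ singular values $\sigma_j(\A)$.
We let $n_\eta(\A)$ be the number of them that are smaller than $\eta$.
We use the following facts.
\begin{itemize}
\item[(F1)] Multiplication by a contraction increases no singular value.
A perturbation of norm $\delta$ moves each singular value by at most $\delta$.
A perturbation of rank at most two changes each $n_\eta$ by at most two~\cite{bhatia}.
For monotone $\chi$, it therefore changes $\sum_j\chi(\sigma_j)$ by at most twice the oscillation of $\chi$ on an interval containing the singular values of both matrices.
\item[(F2)] If $\phi$ is $C^2$, then $\mat{H}\mapsto\tr\phi(\mat{H})$ is $C^2$ on Hermitian matrices.
In an eigenbasis of $\mat{H}$, with eigenvalues $\lambda_i$, its first two derivatives in a Hermitian direction $\mat{E}$ are
\[
\tr(\phi'(\mat{H})\mat{E})\qquad\text{and}\qquad\sum_{i,j}\frac{\phi'(\lambda_i)-\phi'(\lambda_j)}{\lambda_i-\lambda_j}\,|\mat{E}(i,j)|^2,
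\]
where divided differences at equal arguments are derivatives~\cite{bhatia,ls}.
\item[(F3)] The mean of a subharmonic function on $\C$ over the circle $|z|=t$ is nondecreasing in $t$ and convex in $\log t$~\cite{demailly}.
\item[(F4)] If $V(t)$ is the mean of a $C^2$ function $v$ on $\R^n$ over the sphere of radius $t$, then $V''+(n-1)V'/t$ is the mean of $\Delta v$ over that sphere.
Consequently, $\Delta v\leq a$ on the ball of radius $t$ implies $V(t)-V(0)\leq at^2/(2n)$.
\end{itemize}

\section{Perturbation along Near-Null Directions}\label{sec:alg}
We now describe a procedure for finding a point at which $\nrm{f(\x)}$ is small relative to $\nrm{f}$.
We motivate it for order three tensors before giving the general version.

\subsection{Order Three Tensors}
For a bilinear map $f$,
\[
f(\vcr{a}+\vcr{u},\vcr{b}+\vcr{v})=f(\vcr{a},\vcr{b})+\big(f(\vcr{u},\vcr{b})+f(\vcr{a},\vcr{v})\big)+f(\vcr{u},\vcr{v}).
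\]
Pairwise perturbation without second order corrections drops the last term.
Its worst-case relative error, over perturbations of relative size at most $\epsilon$ in the current vectors, is thus exactly $\epsilon^2\kappa(f)$.

The middle term is the Jacobian applied to $(\vcr{u},\vcr{v})$, and the two blocks of the Jacobian are pairwise perturbation operators.
Suppose that $\nrm{f}=1$, that $\vcr{a},\vcr{b}$ are unit vectors, and that $(\vcr{u},\vcr{v})$ is a null vector of the Jacobian of length $r$, with $\vcr{u}\perp\vcr{a}$ and $\vcr{v}\perp\vcr{b}$.
If also $f(\vcr{u},\vcr{v})\perp f(\vcr{a},\vcr{b})$, the squared output norm grows by at most $r^4$, while the product of the squared input norms grows by at least $r^2$.
Repeating such steps reduces the ratio of the two.
The difficulty is that each step changes the Jacobian by an amount of order $r$, and a matrix with more rows than columns need not have any small singular value.
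We will show that a suitable step preserves a fixed fraction of the small singular values, up to a loss proportional to the excess.

\subsection{General Procedure}
Let $\nrm{f}=1$.
For a point $\x$, let $E_\x$ be the $D$-dimensional space of tuples $\h$ with $\h^{(i)}\perp\x^{(i)}$ for all $i$, with $\nrm{\h}^2=\sum_i\nrm{\h^{(i)}}^2$.
For $\h\in E_\x$, define
\[
g_\x(\h)=f\Big(\x^{(1)}+\frac{\h^{(1)}}{\sqrt{k_1}},\ldots,\x^{(d)}+\frac{\h^{(d)}}{\sqrt{k_d}}\Big),\qquad b_i=1+\frac{\nrm{\h^{(i)}}^2}{k_i},\qquad w=\prod_ib_i^{k_i/2}.
\]
Let $\x\oplus\h$ be the point with components $(\x^{(i)}+\h^{(i)}/\sqrt{k_i})/\sqrt{b_i}$.
Then
\begin{equation}\label{eq:weight}
g_\x(\h)=w\,f(\x\oplus\h),\qquad 1+\nrm{\h}^2\leq w^2\leq\exp(\nrm{\h}^2).
\end{equation}
We write $\A_\x(\h):E_\x\to\C^m$ for the derivative of $g_\x$ at $\h$, and $\J_\x=\A_\x(\vcr{0})$.
We write $g_{\x,j}$ for the homogeneous part of $g_\x$ of degree $j$.
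By \eqref{eq:weight}, $\nrm{g_\x(\h)}\leq\exp(\nrm{\h}^2/2)$.
With $B=100>e^{9/2}$, Cauchy's estimates on discs of radius one give
\begin{equation}\label{eq:cauchy}
\nrm{g_{\x,j}(\h)}\leq2\nrm{\h}^j,\qquad \nrm{\A_\x(\h)}\leq B,\qquad\nrm{\partial_{\vcr{v}}\A_\x(\h)}\leq B
\end{equation}
for $\nrm{\h}\leq1$ and $\nrm{\vcr{v}}=1$.
These bounds do not depend on the order or the degree.

To measure the number of small singular values, we use the increasing $C^2$ function
\[
\phi(t)=\begin{cases}2t-t^2/2-3/2,&t\leq1,\\ \log t,&t\geq1,\end{cases}
\qquad\text{with}\qquad\psi(t)=t\phi'(t)=1-\max(1-t,0)^2.
\]
For $\eta>0$, we define
\[
\Psi_\eta(\A)=\sum_{j=1}^D\Big(\log\eta^2+\phi\big(\sigma_j(\A)^2/\eta^2\big)\Big),\qquad P_\eta(\A)=\Psi_\eta(\A)-\Psi_{\eta/2}(\A).
\]
Then $P_\eta(\A)=\sum_j\nu(\sigma_j(\A)^2/\eta^2)$, where $\nu(t)=\phi(t)-\phi(4t)+\log4$.
Since $t\nu'(t)=\psi(t)-\psi(4t)\leq0$ for $t\geq0$, the function $\nu$ decreases from $\nu(0)=\log4$ to $\nu(1)=0$, and it vanishes for $t\geq1$.
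Further, $\nu(9/16)=\int_{9/16}^1(1-t)^2t^{-1}dt\geq(7/16)^3/3>1/40$.
Hence
\begin{equation}\label{eq:count}
\tfrac1{40}\,n_{3\eta/4}(\A)\leq P_\eta(\A)\leq2\,n_\eta(\A).
\end{equation}

Algorithm~\ref{alg:descent} states the procedure.
It serves as an existence proof, and we make no claim about its cost.

\begin{algorithm}[ht]
\caption{Descent along near-null directions}\label{alg:descent}
\begin{algorithmic}[1]
\STATE \textbf{Input:} map $f$ with $\nrm{f}=1$, integer $L\geq1600$
\STATE $\eta\gets2/\sqrt L$, and $\x_{1600}\gets$ a point $\x$ maximizing $P_\eta(\J_\x)$
\FOR{$j=1600,\ldots,L-1$}
\STATE\label{line:plane} Choose a two-dimensional subspace $W\subseteq E_{\x_j}$ on which
\[
\nrm{\J_{\x_j}\h}\leq\eta\nrm{\h},\qquad\langle\J_{\x_j}\h,f(\x_j)\rangle=0,\qquad\langle g_{\x_j,2}(\h),f(\x_j)\rangle=0
\]
\STATE Choose $\h\in W$ with $\nrm{\h}=2/\sqrt j$ maximizing $P_\eta(\A_{\x_j}(\h))$
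\STATE $\x_{j+1}\gets\x_j\oplus\h$
\ENDFOR
\RETURN $\x_L$
\end{algorithmic}
\end{algorithm}

\section{Lower Bound Analysis}\label{sec:lower}
In this section, we show that Algorithm~\ref{alg:descent} can be run with $L$ proportional to $\log(D/q)$, and that it returns a point with $\nrm{f(\x_L)}\leq40/\sqrt L$.
We first study arbitrary polynomial matrix families, and then specialize to Jacobians.

\subsection{Small Singular Values of Polynomial Matrix Families}
The logarithm of the modulus of a polynomial determinant is harmonic away from its zeros.
Lemma~\ref{lem:laplace} gives a quantitative form of this fact for nearly square matrices.

\begin{lem}\label{lem:laplace}
If $\A(z)$ is a $(D+q)\times D$ matrix of polynomials in $z\in\C$, then
\[
0\leq\partial_z\partial_{\bar z}\Psi_\eta(\A(z))\leq\frac{2}{\eta^2}\,\nrm{\A'(z)}^2\,\big(2n_\eta(\A(z))+q\big).
\]
\end{lem}
\begin{proof}
By scaling, we may take $\eta=1$.
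Choose singular vector bases of $\A$ at the given $z$.
Let $\lambda_i=\sigma_i^2$ for $i\leq D$, and $\lambda_i=0$ for $i>D$.
The matrix $\mat{H}=\A^*\A$ satisfies $\partial_z\mat{H}=\A^*\A'$, $\partial_{\bar z}\mat{H}=(\A')^*\A$, and $\partial_z\partial_{\bar z}\mat{H}=(\A')^*\A'$.
By (F2),
\begin{align*}
\partial_z\partial_{\bar z}\tr\phi(\mat{H})
&=\sum_{i=1}^{D+q}\sum_{j=1}^D\Big(\phi'(\lambda_j)+\lambda_i\frac{\phi'(\lambda_i)-\phi'(\lambda_j)}{\lambda_i-\lambda_j}\Big)|\A'(i,j)|^2\\
&=\sum_{i=1}^{D+q}\sum_{j=1}^D\frac{\psi(\lambda_i)-\psi(\lambda_j)}{\lambda_i-\lambda_j}\,|\A'(i,j)|^2.
\end{align*}
The divided differences of $\psi$ lie in $[0,2]$ and vanish unless $\lambda_i<1$ or $\lambda_j<1$.
The nonzero terms therefore lie in $n_1(\A)+q$ rows and $n_1(\A)$ columns of $\A'$.
Each of these rows and columns has squared norm at most $\nrm{\A'}^2$.
\end{proof}

Using Lemma~\ref{lem:laplace}, we prove in Lemma~\ref{lem:persist} that many small singular values at the center of a ball in $\C^2$ force many small singular values somewhere on its boundary.
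The threshold $\eta$ is the same at both points, which allows the lemma to be iterated.
Two complex variables are needed, as the family $\A(z)=z\mat{I}$ shows.

\begin{lem}\label{lem:persist}
Let $\A(\h)$ be a $(D+q)\times D$ matrix of polynomials in $\h\in\C^2$, with $\nrm{\partial_{\vcr{v}}\A(\h)}\leq B$ for $\nrm{\h}\leq1$ and $\nrm{\vcr{v}}=1$.
There is an absolute constant $c_1\in(0,1]$ such that, for $0<\eta\leq r\leq1$,
\[
\max_{\nrm{\h}=r}P_\eta(\A(\h))\geq c_1(\eta/r)^3P_\eta(\A(\vcr{0}))-q.
\]
\end{lem}
\begin{proof}
Let $p_0=P_\eta(\A(\vcr{0}))$, and let $p_1$ be the maximum on the left.
Put $u=\Psi_\eta(\A(\cdot))$ and $v=\Psi_{\eta/2}(\A(\cdot))$, and let $U(t)$ and $V(t)$ be their means over the sphere of radius $t$ in $\C^2=\R^4$.
By Lemma~\ref{lem:laplace}, $u$ and $v$ are subharmonic on each complex line.
Averaging (F3) over the lines through the origin shows that $U(r)\geq U(0)$, and that $tV'(t)$ is nonnegative and nondecreasing.
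In particular,
\begin{equation}\label{eq:difference}
p_1\geq U(r)-V(r)\geq p_0-\big(V(r)-V(0)\big).
\end{equation}
Applying Lemma~\ref{lem:laplace} in each of the two complex coordinates gives, on the unit ball,
\begin{equation}\label{eq:lapv}
\Delta v(\h)\leq64B^2\eta^{-2}\big(2n_{\eta/2}(\A(\h))+q\big).
\end{equation}
Let $C_1=64\cdot80B^2$ and $\gamma=C_1^{-1/2}$, so that $\gamma\leq1/(4B)$.

We first bound the growth of $V$ near the origin.
If $\nrm{\h}\leq\gamma\eta$, then $\nrm{\A(\h)-\A(\vcr{0})}\leq\eta/4$.
By (F1) and \eqref{eq:count}, $n_{\eta/2}(\A(\h))\leq n_{3\eta/4}(\A(\vcr{0}))\leq40p_0$.
Thus $\Delta v\leq C_1\eta^{-2}(p_0+q)$ on this ball, and (F4) gives
\begin{equation}\label{eq:inner}
V(\gamma\eta)-V(0)\leq(p_0+q)/8.
\end{equation}

The remaining growth is controlled by the boundary.
On the sphere of radius $r$, \eqref{eq:count} and \eqref{eq:lapv} give $\Delta v\leq C_1\eta^{-2}(p_1+q)$.
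Since $tV'(t)$ is nondecreasing, $V''+V'/t\geq0$.
By (F4),
\[
\frac{2V'(r)}r\leq V''(r)+\frac{3V'(r)}r\leq C_1\eta^{-2}(p_1+q).
\]
Using the monotonicity of $tV'(t)$ once more,
\begin{equation}\label{eq:outer}
V(r)-V(\gamma\eta)\leq rV'(r)\log\frac r{\gamma\eta}\leq C_2(r/\eta)^3(p_1+q).
\end{equation}
Substituting \eqref{eq:inner} and \eqref{eq:outer} into \eqref{eq:difference} yields $\frac78p_0\leq(1+C_2)(r/\eta)^3(p_1+q)$.
\end{proof}

\subsection{Small Singular Values of the Jacobian}
We return to a map $f$ with $\nrm{f}=1$.
Lemma~\ref{lem:chart} describes the effect on the Jacobian of normalizing the vectors after a step.
It is the step at which the nonlinearity assumption in \eqref{eq:assume} enters.

\begin{lem}\label{lem:chart}
Let $\y=\x\oplus\h$.
\begin{itemize}
\item[(a)] There is an invertible contraction $\mat{S}:E_\y\to E_\x$ such that $\J_\y-\A_\x(\h)\mat{S}$ has rank at most two.
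Consequently, $P_\eta(\J_\y)\geq P_\eta(\A_\x(\h))-3$.
\item[(b)] There is a mode $i_0$ such that, if $\h$ is supported in mode $i_0$ and $\nrm{\h}=1$, then at least $(D-1)/2$ singular values of $\mat{S}$ are at most $\sqrt{2/3}$.
\end{itemize}
\end{lem}
\begin{proof}
For $\vcr{v}\in E_\x$, the vector $g_\x(\h+t\vcr{v})$ equals $w$ times the value of $f$ at the vectors $\y^{(i)}+t\vcr{v}^{(i)}/\sqrt{k_ib_i}$, where $w$ and $b_i$ are evaluated at $\h$.
Let $\vcr{v}^{(i)}_\perp$ be the component of $\vcr{v}^{(i)}$ orthogonal to $\y^{(i)}$.
By homogeneity, the component along $\y^{(i)}$ contributes a multiple of $f(\y)$ to the derivative at $t=0$.
Therefore,
\[
\A_\x(\h)\vcr{v}=\J_\y\mat{M}\vcr{v}+\ell(\vcr{v})f(\y),\qquad(\mat{M}\vcr{v})^{(i)}=\frac w{\sqrt{b_i}}\,\vcr{v}_\perp^{(i)},
\]
for a linear functional $\ell$.
The map $\mat{M}:E_\x\to E_\y$ is block diagonal.
In mode $i$, it has singular value $w/\sqrt{b_i}$ on the orthogonal complement of $\h^{(i)}$, and singular value $w/b_i$ along $\h^{(i)}$ if $\h^{(i)}\neq\vcr{0}$.

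We always have $w\geq\sqrt{b_i}$, and we have $w\geq b_i$ if $k_i\geq2$.
We also have $w\geq b_i$ if $k_i=1$ and $\nrm{\h^{(j)}}\geq\nrm{\h^{(i)}}$ for some $j\neq i$, because then $b_j^{k_j}\geq b_i$.
So at most one singular value of $\mat{M}^{-1}$ exceeds one.
Let $\mat{S}$ be obtained from $\mat{M}^{-1}$ by replacing that singular value, if present, by one.
Then $\J_\y-\A_\x(\h)\mat{S}$ has rank at most two.
The bound on $P_\eta$ follows from (F1), since $2\log4<3$.

For (b), suppose first that some $k_i\geq2$, and let $i_0=i$.
At least $D-1$ singular values of $\mat{M}^{-1}$ are then at most $(1+1/k_i)^{-(k_i-1)/2}\leq\sqrt{2/3}$.
Otherwise $d\geq2$, and we let $i_0$ be a mode of least dimension.
The other modes account for at least $D/2$ singular values of $\mat{M}^{-1}$, all equal to $1/w=1/\sqrt2$.
\end{proof}

We next show that the algorithm has a good starting point.
By Lemma~\ref{lem:chart}(b), normalization lowers the log-determinant by an amount proportional to $D$.
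At a minimizer this loss must be compensated, and by Lemma~\ref{lem:laplace} only small singular values and the excess can compensate it.

\begin{lem}\label{lem:start}
There is an absolute constant $c_2>0$ such that, for $0<\eta\leq1$,
\[
\max_\x P_\eta(\J_\x)\geq c_2\eta^2D-q.
\]
\end{lem}
\begin{proof}
Write $\Psi=\Psi_{\eta/2}$ and $n=2+\max_\y n_{\eta/2}(\J_\y)$.
By compactness, some point $\x$ minimizes $\Psi(\J_\x)$.
Take a unit vector $\h\in E_\x$ supported in mode $i_0$, and let $\A(z)=\A_\x(z\h)$.
Let $\mat{S}_z$ be the contraction that Lemma~\ref{lem:chart} associates with $z\h$.
By (F1),
\[
n_{\eta/2}(\A(z))\leq n_{\eta/2}(\A(z)\mat{S}_z)\leq n.
\]
By Lemma~\ref{lem:laplace}, \eqref{eq:cauchy}, and (F4), there is a $z$ with $|z|=1$ such that
\begin{equation}\label{eq:up}
\Psi(\A(z))\leq\Psi(\J_\x)+8B^2\eta^{-2}(2n+q).
\end{equation}
Fix this $z$, and write $\A=\A(z)$, $\mat{S}=\mat{S}_z$, and $\y=\x\oplus z\h$.

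Let $\mat{S}=e^{-\mat{K}}\mat{Q}$ be a polar decomposition, with $\mat{Q}$ unitary.
By Lemma~\ref{lem:chart}, $2\mat{K}\succeq\log(3/2)\,\mat{\Pi}$ for an orthogonal projection $\mat{\Pi}$ of rank at least $(D-1)/2$.
For $0\leq t\leq1$, put $\A_t=\A e^{-t\mat{K}}$ and $\mat{G}_t=\psi(4\A_t^*\A_t/\eta^2)$.
Since $n_{\eta/2}(\A_t)\leq n_{\eta/2}(\A\mat{S})\leq n$, the positive semidefinite matrix $\mat{G}_t$ has at most $n$ eigenvalues different from one.
By (F2),
\[
\frac d{dt}\Psi(\A_t)=-2\tr(\mat{K}\mat{G}_t)\leq-\log(3/2)\Big(\frac{D-1}2-n\Big).
\]
Integrating over $t$ gives
\begin{equation}\label{eq:down}
\Psi(\A\mat{S})\leq\Psi(\A)-\log(3/2)\Big(\frac{D-1}2-n\Big).
\end{equation}
Both $\J_\y$ and $\A\mat{S}$ have norm at most $B$, and their difference has rank at most two.
The choice of $\x$ and (F1) imply
\begin{equation}\label{eq:minimal}
\Psi(\J_\x)\leq\Psi(\J_\y)\leq\Psi(\A\mat{S})+2\log(4B^2/\eta^2)+3.
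\end{equation}
Adding \eqref{eq:up}, \eqref{eq:down}, and \eqref{eq:minimal} yields $D\leq C_3\eta^{-2}(n+q)$.
By \eqref{eq:count}, $n\leq2+40\max_\x P_\eta(\J_\x)$, and the lemma follows since $q\geq1$.
\end{proof}

\subsection{Lower Bound on the Condition Number}
Lemma~\ref{lem:step} shows that the algorithm makes progress for as long as a few small singular values remain.

\begin{lem}\label{lem:step}
In iteration $j$ of Algorithm~\ref{alg:descent}, suppose that $P_\eta(\J_{\x_j})\geq10$ and $\nrm{f(\x_j)}^2\leq1600/j$.
Then a subspace $W$ as in line~\ref{line:plane} exists, and $\nrm{f(\x_{j+1})}^2\leq1600/(j+1)$.
\end{lem}
\begin{proof}
Write $\x=\x_j$.
By \eqref{eq:count}, $\J_\x$ has norm at most $\eta$ on a subspace of dimension five.
The linear condition in line~\ref{line:plane} holds on a four-dimensional subspace of it.
Every complex quadratic form in four variables vanishes on a two-dimensional subspace.
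Applying this to $\h\mapsto\langle g_{\x,2}(\h),f(\x)\rangle$ gives $W$.

Let $r=2/\sqrt j$ and $\rho=20r$, so that $\eta\leq r\leq1/2$ and $\nrm{f(\x)}\leq\rho$.
Let $\h\in W$ have norm $r$.
By \eqref{eq:cauchy}, $\nrm{g_\x(\h)-f(\x)}\leq\eta r+4r^2\leq5r^2$.
The terms of degree one and two in $g_\x(\h)$ are orthogonal to $f(\x)$, and the terms of higher degree have total norm at most $4r^3$.
Hence
\[
\nrm{g_\x(\h)}^2\leq\rho^2+8\rho r^3+25r^4\leq\rho^2(1+r^2/2).
\]
By \eqref{eq:weight},
\[
\nrm{f(\x\oplus\h)}^2\leq\rho^2\,\frac{1+r^2/2}{1+r^2}\leq\rho^2\Big(1-\frac{r^2}4\Big)=\frac{1600}j\Big(1-\frac1j\Big)\leq\frac{1600}{j+1}.\qedhere
\]
\end{proof}

Combining Lemmas~\ref{lem:persist}--\ref{lem:step}, we obtain our main result.

\begin{thm}\label{thm:main}
There is an absolute constant $c>0$ with the following property.
Let $f:\C^{s_1}\times\cdots\times\C^{s_d}\to\C^m$ be a nonzero polynomial map that is homogeneous of degree $k_i\geq1$ in its $i$th argument, where all $s_i\geq2$ and $\sum_ik_i\geq2$.
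If $m>D=\sum_i(s_i-1)$, then
\[
\kappa(f)\geq c\sqrt{\log\frac m{m-D}}.
\]
\end{thm}
\begin{proof}
Normalize $\nrm{f}=1$ and run Algorithm~\ref{alg:descent} with an integer $L\geq1600$.
Write $p_j=P_\eta(\J_{\x_j})$.
By Lemma~\ref{lem:start}, $p_{1600}\geq4c_2D/L-q$.
If iteration $j$ can be carried out, then \eqref{eq:cauchy} allows us to apply Lemma~\ref{lem:persist} to the restriction of $\A_{\x_j}$ to $W$, with $r=2/\sqrt j$.
Together with Lemma~\ref{lem:chart}(a), this gives
\[
p_{j+1}\geq\alpha_jp_j-4q,\qquad\alpha_j=c_1(j/L)^{3/2}\leq1.
\]
Since $L!\geq(L/e)^L$, we have $\prod_{j=1}^L\alpha_j\geq(c_1/5)^L$.
Every iterate that the algorithm reaches therefore satisfies
\[
p_j\geq(c_1/5)^L\,\frac{4c_2D}L-4qL.
\]
There is an absolute constant $C>1$ such that the right-hand side is at least $10$ whenever $D/q\geq C^L$.
In that case, starting from $\nrm{f(\x_{1600})}\leq1$, Lemma~\ref{lem:step} shows by induction that every iteration can be carried out and that $\nrm{f(\x_L)}^2\leq1600/L$.
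Thus $\kappa(f)\geq\sqrt L/40$.

If $D/q\geq C^{1600}$, we take $L=\lfloor\log(D/q)/\log C\rfloor$ and use $m/q=1+D/q$.
Otherwise, $m/q$ is bounded by an absolute constant, and the claim follows from $\kappa(f)\geq1$.
\end{proof}

For $q=1$, the theorem bounds the distance to singularity of every tensor in boundary format and of every square system.

\begin{cor}\label{cor:distance}
Let $s\geq2$.
Every nonzero complex $(2s-1)\times s\times s$ tensor is within relative spectral distance $O(1/\sqrt{\log s})$ of a tensor that annihilates a pair of nonzero vectors.
Every nonzero system of $s$ complex forms of a common degree $k\geq2$ in $s$ variables is within relative spectral distance $O(1/\sqrt{\log s})$ of a system with a nontrivial common zero.
The implied constants are absolute.
\end{cor}

\section{Well-Conditioned Tensors}\label{sec:upper}
We now show that a proportional excess suffices for a bounded condition number.
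The proof is the usual covering argument for Gaussian measurements (see~\cite{candes,enp}).
We include it because the exponent $2D$ in the covering number is needed exactly.

\begin{thm}\label{thm:upper}
For any dimensions and degrees satisfying \eqref{eq:assume} and any $m>D$, there is a map $f$ with
\[
\kappa(f)\leq8k\,(40k^2)^{m/(m-D)}.
\]
\end{thm}
\begin{proof}
Let $f(\x)=\mat{G}\bigotimes_i(\x^{(i)})^{\otimes k_i}$, where $\mat{G}$ has independent centered complex Gaussian entries of variance $1/m$.
At a fixed point $\x$, the variable $m\nrm{f(\x)}^2$ has density $t^{m-1}e^{-t}/(m-1)!$.
Hence
\begin{equation}\label{eq:tails}
\Pr\big(\nrm{f(\x)}>2k\big)\leq2^me^{-2k^2m},\qquad\Pr\big(\nrm{f(\x)}<2\delta\big)\leq\frac{(4m\delta^2)^m}{m!}\leq(11\delta^2)^m.
\end{equation}

The sine of the angle is a metric on the complex lines in $\C^s$, and a ball of radius $a\leq1$ has normalized measure $a^{2(s-1)}$.
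For $0<\tau\leq1$, a packing argument therefore gives a net of at most $(3/\tau)^{2D}$ points that approximates every point to within $\tau$ in each mode, up to phases.
By Banach's theorem, a symmetric multilinear form on a Hilbert space has the same norm as its associated polynomial~\cite{banach}.
Applying this one mode at a time shows that passing to the net changes $\nrm{f(\x)}$ by at most $k\tau\nrm{f}$.

First take $\tau=1/(2k)$.
By \eqref{eq:tails}, $\nrm{f}\leq4k$ except with probability at most $(72k^2e^{-2k^2})^m\leq1/4$.
Next take $\delta=\frac12(40k^2)^{-m/q}$ and $\tau=\delta/(4k^2)$.
The probability that $\nrm{f(\x)}<2\delta$ somewhere on this net is at most
\[
(12k^2/\delta)^{2D}(11\delta^2)^m\leq(40k^2)^{2m}\delta^{2q}\leq1/4.
\]
With probability at least $1/2$, we thus have $\delta\leq\nrm{f(\x)}\leq4k$ at every point.
\end{proof}

Theorems~\ref{thm:main} and~\ref{thm:upper} together locate the threshold for bounded conditioning.

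\begin{cor}\label{cor:threshold}
Fix an order $N\geq3$, and consider a family of sizes $m\times s_1\times\cdots\times s_{N-1}$ with all $s_i\geq2$.
Complex tensors of these sizes with uniformly bounded condition number exist if and only if
\[
\inf\ \frac{m-\sum_i(s_i-1)}m>0,
\]
where the infimum is over the family.
In particular, when all $s_i=s$ and $m=m(s)$, the least possible condition number stays bounded as $s\to\infty$ if and only if $\liminf m/s>N-1$.
\end{cor}

\section{Conclusion}\label{sec:conclusion}
We have shown that, over the complex numbers, a bounded tensor condition number requires more output coordinates than a finite one by a constant factor.
An excess of one suffices for finiteness, whereas $\kappa\leq K$ forces an excess of at least $m\exp(-K^2/c^2)$.
The proof uses no randomness or structure in the tensor, and its constants do not depend on the order.

The rate of divergence remains open.
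For fixed order, the least condition number lies between $c\sqrt{\log(m/q)}$ and $\exp(O(m/q))$.
A lower bound valid in the full generality of Theorem~\ref{thm:main} cannot exceed $\sqrt{m/q}$, since $f(\x)=(x_1^2,\ldots,x_s^2)$ has $q=1$ and $\kappa(f)=\sqrt s$.

Our results do not bound the condition number over real vectors, which is the version used in~\cite{ma}.
As stated, Theorem~\ref{thm:main} is false over $\R$.
The product of $d$ complex numbers is a real multilinear map $(\R^2)^d\to\R^2$ with unit condition number, and padding its output with zeros gives $m=d+1$ and $q=1$.
It would be of interest to decide whether real $m\times s\times s$ tensors can remain well-conditioned when $s\to\infty$ and $m/s\to2$.

\end{document}
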